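# An Elementary Proof of Weak Convergence for Distributional Difference-in-Differences with Possibly Non-Continuous Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform inference on distributional treatment effects in Difference-in-Differences designs requires a functional central limit theorem that allows for mass points in the outcome. Djuazon and Tsyawo (2024) proves such a theorem for staggered adoption and general sampling designs, using Vapnik–Chervonenkis theory, preservation theorems for Donsker classes, and the functional delta method. This paper proves the same theorem, under the same assumptions, without those tools. Every estimator involved is a smooth function of finitely many sample frequencies. Each frequency, divided by its mean, is a bounded martingale in the outcome threshold. Doob's inequality and one fourth moment control the frequencies, and the fundamental theorem of calculus passes the result to the estimators. The convergence obtained is joint across all groups and periods.

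## 1 Introduction

Many outcomes in policy evaluation are counts, are censored, or bunch at particular values. For such outcomes it is convenient to estimate distribution functions (DFs) first and to derive other causal parameters from them. The distribution treatment effect on the treated (DTT) is a difference of two DFs, and confidence bands for quantile effects follow by inverting bands for DFs (Chernozhukov et al., 2020). Inference thus rests on a functional central limit theorem for the estimated treated and counterfactual DFs.

Djuazon and Tsyawo (2024, Theorem 2), hereafter DT, supplies this result for Difference-in-Differences (DiD) designs with staggered adoption, covering both panels and repeated cross-sections. Although the estimators have closed forms, the proof draws on a large body of theory. It uses the Donsker theorem for Vapnik–Chervonenkis (VC) classes, which itself rests on entropy bounds, symmetrisation, and chaining. It also uses the Glivenko–Cantelli theorem, preservation theorems for Donsker classes, and the functional delta method.

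The closest results on distributional DiD are those of Fernández-Val et al. (2024) and Kim and Wooldridge (2025). The former uses the same link-transformed restriction and extends the asymptotic theory of Chernozhukov, Fernández-Val, and Melly (2013). The latter treats the identity link.

The closest antecedents of the method used here concern the empirical DF $F_N$ of a single sample. That $(F_N-F)/(1-F)$ is a martingale is classical; see Shorack and Wellner (1986, Chapter 3). Pollard (1984, Chapter V) proves the empirical central limit theorem by applying a first-crossing maximal inequality on each interval of a grid. Loynes (1976) gives conditions under which finite-dimensional convergence of martingales implies weak convergence. Reeve (2024) applies Doob's inequality to a related martingale to prove the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. Marckert (2008) gives a different elementary proof of Donsker's theorem for one uniform sample, based on a Poisson coupling and the invariance principle for random walks.

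This paper uses the classical martingale to give a short and complete proof of DT's theorem. Neither the theorem nor the martingale is new. The contribution is the reduction, which rests on three observations.

1. Each group-period cell is counted within the whole sample. Units from other groups never enter the cell, so the martingale's denominator is bounded away from zero and the tails need no separate treatment. All cells are also sums over the same units, so the ordinary central limit theorem handles dependence over time.
2. Thresholds are partitioned according to the variance of the martingale. A large mass point then falls between two intervals of the partition, so one argument covers discrete, mixed, and continuous outcomes.
3. The estimated denominators, the link function, and the final difference are treated as one smooth map between Euclidean spaces. A single linearisation gives every part of the theorem.

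No functional central limit theorem is assumed at any point.

Section 2 states the model and the identification result. Section 3 states the weak convergence theorem and compares the two proofs, and Section 4 concludes. Complete proofs follow the references.

## 2 The Model

The framework and Assumptions 1–5 are those of DT, in slightly shorter notation.

### 2.1 Setup

There are finitely many periods $t\in[-\mathcal T:T]:=\{-\mathcal T,\dots,T\}$. A unit's first treatment period is $G\in\mathcal G\subseteq\{1,\dots,T\}\cup\{\infty\}$, where $G=\infty$ means never treated. Write $G_g:=\mathbf 1\{G=g\}$.

Potential outcomes $Y_t(0)$ and $Y_t(1)$ take values in $\overline{\mathbb R}:=[-\infty,\infty]$. The observed outcome $Y_t$ equals $Y_t(1)$ if $G<\infty$ and $Y_t(0)$ otherwise. Nothing below changes if one sets $Y_t=Y_t(0)$ before adoption instead. Inference concerns a non-empty compact set of thresholds $\mathcal Y\subseteq\overline{\mathbb R}$.

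A comparison consists of a treated group $g$, a post-treatment period $t$, a control group $h$, and a pre-treatment period $s$. The admissible comparisons form the finite set
$$
\mathcal I:=\{(g,t,h,s):\ g,h\in\mathcal G,\ \ s,t\in[-\mathcal T:T],\ \ s<g\le t<h\}.
$$

### 2.2 Parameters of interest

Let $F_{gt}(y):=\mathbb P(Y_t\le y\mid G=g)$ and $F^e_{gt}(y):=\mathbb P(Y_t(e)\le y\mid G=g)$ for $e\in\{0,1\}$. For $t\ge g$, the targets are the treated DF $F^1_{gt}=F_{gt}$, the counterfactual DF $F^0_{gt}$, and
$$
\mathrm{DTT}_{gt}:=F^1_{gt}-F^0_{gt}.
$$

### 2.3 Identification

Let $\Phi$ be a known strictly increasing function from $\mathbb R$ onto $(0,1)$.

**Assumption 1 (Distributional Parallel Trends).** For each $(g,t,h,s)\in\mathcal I$ there are real functions $\alpha,\beta,\gamma$ such that, on $\mathcal Y$,
$$
F^0_{hs}=\Phi(\alpha),\quad F^0_{gs}=\Phi(\alpha+\beta),\quad F^0_{ht}=\Phi(\alpha+\gamma),\quad F^0_{gt}=\Phi(\alpha+\beta+\gamma).
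$$

**Assumption 2 (Distributional No-Anticipation).** $F^1_{gs}=F^0_{gs}$ on $\mathcal Y$ whenever $s<g<\infty$.

The next result is DT's Theorem 1; see also Fernández-Val et al. (2024, Lemma 1). Its usual proof is included to keep the paper self-contained.

**Theorem 1 (Identification).** *Under Assumptions 1 and 2, for each $(g,t,h,s)\in\mathcal I$,*
$$
F^0_{gt}=\Phi\big(\Phi^{-1}(F_{gs})+\Phi^{-1}(F_{ht})-\Phi^{-1}(F_{hs})\big)\quad\text{on }\mathcal Y. \tag{1}
$$

## 3 Asymptotic Theory

### 3.1 Sampling

Let $S_{jt}$ equal one if unit $j\in\{1,\dots,N\}$ is observed in period $t$, and zero otherwise. Put $W_j:=\big((S_{jt},Y_{jt})_{t},G_j\big)$, and let $W$ denote a generic copy.

**Assumption 3 (Random Sampling).** The $W_j$ are i.i.d. For each $t$, $S_t$ is independent of $(Y_t(0),Y_t(1),G)$.

**Assumption 4 (Sampling Proportions).** For all $g$ and $t$, $p_g:=\mathbb P(G=g)\in(0,1)$ and $\pi_t:=\mathbb E[S_t]\in(0,1]$.

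Dependence over time within a unit is unrestricted.

### 3.2 Estimation

Let $\hat\pi_t$ and $\hat p_g$ be the sample means of $S_{jt}$ and $\mathbf 1\{G_j=g\}$, and set
$$
\widehat F_{gt}(y):=\frac{1}{N\hat\pi_t\hat p_g}\sum_{j=1}^N S_{jt}\,\mathbf 1\{G_j=g\}\,\mathbf 1\{Y_{jt}\le y\}.
$$
The counterfactual DF and DTT are estimated by
$$
\widehat F^{0,hs}_{gt}:=\Phi\big(\Phi^{-1}(\widehat F_{gs})+\Phi^{-1}(\widehat F_{ht})-\Phi^{-1}(\widehat F_{hs})\big),
\qquad
\widehat{\mathrm{DTT}}{}^{hs}_{gt}:=\widehat F_{gt}-\widehat F^{0,hs}_{gt}.
$$
In a finite sample, a denominator may vanish or an argument of $\Phi^{-1}$ may fall outside $(0,1)$. The affected DF estimate can then be given any value in $[0,1]$. The proof shows that, with probability tending to one, this happens nowhere on $\mathcal Y$.

### 3.3 Weak Convergence

**Assumption 5 (Regularity).** $\Phi$ has a continuous derivative $\phi$. For some $C\in(0,\infty)$, $\phi\le C$ and $\phi\big(\Phi^{-1}(F_{gt}(y))\big)\ge1/C$ for all $g$, $t$, and $y\in\mathcal Y$.

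The last condition presupposes that $F_{gt}(y)$ lies in $(0,1)$, the domain of $\Phi^{-1}$. Write $\lambda:=\phi\circ\Phi^{-1}$ and define the influence functions
$$
\begin{aligned}
\psi_{gt}(W;y)&:=\frac{S_tG_g\mathbf 1\{Y_t\le y\}}{\pi_tp_g}-F_{gt}(y)\Big(\frac{S_t}{\pi_t}+\frac{G_g}{p_g}-1\Big),\\
\Psi^{hs}_{gt}&:=\lambda(F^0_{gt})\Big(\frac{\psi_{gs}}{\lambda(F_{gs})}+\frac{\psi_{ht}}{\lambda(F_{ht})}-\frac{\psi_{hs}}{\lambda(F_{hs})}\Big),\\
\Upsilon^{hs}_{gt}&:=\psi_{gt}-\Psi^{hs}_{gt}.
\end{aligned}
$$
These coincide with the functions in DT's appendix. Below, $\ell^\infty(E)$ is the space of bounded real functions on $E$ with the supremum norm. Weak convergence, denoted $\rightsquigarrow$, and the symbols $o_p$ and $O_p$ are understood with outer probabilities, as in van der Vaart (1998, Chapter 18).

**Theorem 2 (Weak Convergence).** *Under Assumptions 1–5, the following hold in $\ell^\infty(\mathcal Y)$ for each $(g,t,h,s)\in\mathcal I$:*

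*(a)* $\sqrt N\big(\widehat F_{gt}-F^1_{gt}\big)\rightsquigarrow\mathbb G_{gt}$;

*(b)* $\sqrt N\big(\widehat F^{0,hs}_{gt}-F^0_{gt}\big)\rightsquigarrow\mathbb G^{hs}_{gt}$; *and*

*(c)* $\sqrt N\big(\widehat{\mathrm{DTT}}{}^{hs}_{gt}-\mathrm{DTT}_{gt}\big)\rightsquigarrow\mathbb H^{hs}_{gt}$.

*Each limit is a tight centred Gaussian process with covariance function $\mathbb E[f(W;y_1)f(W;y_2)]$, where $f$ is $\psi_{gt}$, $\Psi^{hs}_{gt}$, and $\Upsilon^{hs}_{gt}$, respectively. Moreover, the convergence is joint over (a)–(c) and over $\mathcal I$.*

This is DT's Theorem 2, with the last sentence added. Both proofs use the multivariate central limit theorem and the general characterisation of weak convergence in $\ell^\infty$. Table 1 lists what each needs in addition.

**Table 1: The two proofs of Theorem 2**

| Task | DT | This paper |
|---|---|---|
| Uniformity in the threshold | VC-subgraph property and the Donsker theorem for VC classes | Doob's inequality and one fourth moment |
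| Estimated denominators | Three remainder bounds and the Glivenko–Cantelli theorem | No separate step |
| Link function | Hadamard differentiability and the functional delta method | Fundamental theorem of calculus |
| Combining cells | Preservation theorems for Donsker classes | A union bound |

**Remark 1.** The upper bound $\phi\le C$ is never used. Assumptions 1 and 2 serve only to equate the two sides of (1). For any fixed distribution satisfying Assumptions 3–5, Theorem 2 and the uniform linear expansion (S.3) therefore hold with $F^0_{gt}$ replaced by the right-hand side of (1). This is the form relevant to over-identifying restrictions tests under fixed alternatives.

## 4 Conclusion

This paper derives the Gaussian limits of distributional DiD estimators from one martingale bound and one finite-dimensional linearisation. The argument allows arbitrary mass points and arbitrary dependence over time within units, and it recovers the covariance functions in DT. The bootstrap, testing, and covariate results in DT are separate theorems and are not re-proved here.

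## References

Chernozhukov, V., I. Fernández-Val, and B. Melly (2013). Inference on counterfactual distributions. *Econometrica* 81, 2205–2268.

Chernozhukov, V., I. Fernández-Val, B. Melly, and K. Wüthrich (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *Journal of the American Statistical Association* 115, 123–137.

Djuazon, N. and E. S. Tsyawo (2024). Quantile and distribution treatment effects on the treated with possibly non-continuous outcomes. arXiv:2408.07842, revised 2026.

Doob, J. L. (1953). *Stochastic Processes*. Wiley.

Fernández-Val, I., J. Meier, A. van Vuuren, and F. Vella (2024). A simple distributional difference-in-differences estimator for univariate and bivariate outcomes. arXiv:2409.02311, revised 2026.

Kim, D. and J. M. Wooldridge (2025). Difference-in-differences estimator of quantile treatment effect on the treated. *Journal of Business & Economic Statistics* 43.

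Loynes, R. M. (1976). A criterion for tightness for a sequence of martingales. *Annals of Probability* 4, 859–862.

Marckert, J.-F. (2008). One more approach to the convergence of the empirical process to the Brownian bridge. *Electronic Journal of Statistics* 2, 118–126.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

Shorack, G. R. and J. A. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

---

# Supplementary Material

## S.1 Proofs

Besides the multivariate central limit theorem, the continuous mapping theorem, and Slutsky's lemma, two standard facts are used. Write $\operatorname{osc}(f;J):=\sup_{x,y\in J}|f(x)-f(y)|$, with value zero if $J$ is empty.

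**Doob's inequality** (Doob, 1953, Chapter VII). If $X_0,\dots,X_r$ is a martingale and $\varepsilon>0$, then $\mathbb P(\max_i|X_i|>\varepsilon)\le\varepsilon^{-4}\,\mathbb E[X_r^4]$.

**Characterisation of weak convergence** (van der Vaart, 1998, Theorem 18.14). Maps $X_N$ into $\ell^\infty(E)$ converge weakly to a tight limit if and only if both of the following hold:

- (i) their finite-dimensional distributions converge;
- (ii) for all $\varepsilon,\eta>0$, there is a finite partition $\{J_k\}$ of $E$ with $\limsup_N\mathbb P^*\big(\max_k\operatorname{osc}(X_N;J_k)>\varepsilon\big)\le\eta$.

### S.1.1 Proof of Theorem 1

In each of the cells $(g,s)$, $(h,t)$, and $(h,s)$, the period precedes adoption. Hence $F=F^0$ on $\mathcal Y$ in these cells, by Assumption 2 or because the group is never treated. Assumption 1 then shows that the argument of $\Phi$ in (1) is $(\alpha+\beta)+(\alpha+\gamma)-\alpha=\Phi^{-1}(F^0_{gt})$. ∎

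### S.1.2 A martingale building block

**Lemma 1.** *Let $W_1,W_2,\dots$ be i.i.d. For $y\in\overline{\mathbb R}$, let $a(\cdot\,;y)$ be a measurable map into $\{0,1\}^L$. Suppose each coordinate is non-increasing and right-continuous in $y$ and has mean at least $c>0$ for all $y$. Put*
$$
q(y):=\mathbb E[a(W;y)],\qquad \hat q(y):=\frac1N\sum_{j=1}^Na(W_j;y).
$$
*Then $Z_N:=\sqrt N(\hat q-q)\rightsquigarrow Z$ in $\ell^\infty(\overline{\mathbb R})^L$, where $Z$ is a tight centred Gaussian process with the covariance function of $a(W;\cdot)$.*

**Proof.** Take $L=1$ first, and define
$$
R_j(y):=\frac{a(W_j;y)}{q(y)}\in[0,1/c],\qquad
M_N(y):=\frac1{\sqrt N}\sum_{j=1}^N\big(R_j(y)-1\big)=\frac{Z_N(y)}{q(y)}.
$$
These processes are right-continuous, since $q$ is right-continuous by bounded convergence.

*Martingale property.* Fix $x<y$ and condition on the indicators of all units at all thresholds up to $x$. If $a(W_j;x)=0$, then $a(W_j;y)=0$. If $a(W_j;x)=1$, then unit $j$'s earlier indicators all equal one and carry no further information. By independence across units, $a(W_j;y)=1$ then has conditional probability $q(y)/q(x)$. In both cases, the conditional mean of $R_j(y)$ is $R_j(x)$. Thus $M_N$ is a martingale.

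*Fourth moment.* The increments $D_j:=R_j(y)-R_j(x)$ are i.i.d., centred, and bounded in absolute value by $1/c$. Their variance is
$$
v=\mathbb E[R_j(y)^2]-\mathbb E[R_j(x)^2]=\frac1{q(y)}-\frac1{q(x)}.
$$
Expanding the fourth power of their sum gives
$$
\mathbb E\big[(M_N(y)-M_N(x))^4\big]=\frac{\mathbb E[D_1^4]}{N}+\frac{3(N-1)}{N}v^2\le\frac{v}{c^2N}+3v^2. \tag{S.1}
$$

*Oscillation.* Fix an integer $m\ge1$ and put
$$
J_k:=\Big\{y\in\overline{\mathbb R}:\ \frac{k-1}m<\frac c{q(y)}\le\frac km\Big\},\qquad k=1,\dots,m.
$$
Since $c/q$ is monotone with values in $(0,1]$, these sets are intervals, possibly empty or degenerate, that partition $\overline{\mathbb R}$. Within any one of them, $v\le1/(cm)$, whatever the jumps of $q$. For $y_0<\dots<y_r$ in $J_k$, apply Doob's inequality to $M_N(y_i)-M_N(y_0)$. By (S.1) and $c\le1$,
$$
\mathbb P\big(\operatorname{osc}(M_N;\{y_0,\dots,y_r\})>2\varepsilon\big)\le\frac1{c^3\varepsilon^4m}\Big(\frac1N+\frac3m\Big).
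$$
Let the finite set increase to the set of rationals in $J_k$, together with the largest point of $J_k$ if there is one. By right-continuity, the oscillation increases to $\operatorname{osc}(M_N;J_k)$, which therefore obeys the same bound. Summing over $k$ yields
$$
\mathbb P\Big(\max_{k\le m}\operatorname{osc}(M_N;J_k)>2\varepsilon\Big)\le\frac1{c^3\varepsilon^4}\Big(\frac1N+\frac3m\Big). \tag{S.2}
$$

*Convergence.* For general $L$, define $M_N$ coordinate by coordinate and regard it as one process on $L$ disjoint copies of $\overline{\mathbb R}$. Partition each copy as above. A union bound multiplies the right-hand side of (S.2) by $L$, so condition (ii) holds on taking $m$ large. The multivariate central limit theorem gives condition (i), with centred Gaussian limits. Hence $M_N$ converges weakly to a tight centred Gaussian process. Coordinatewise multiplication by $q$ is a bounded linear map that sends $M_N$ to $Z_N$, and the claim follows. ∎

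### S.1.3 Proof of Theorem 2

**Reduction to frequencies.** Let $a(W;y)$ list, over all groups and periods, the indicators
$$
1-S_tG_g\mathbf 1\{Y_t\le y\},\qquad S_t,\qquad G_g.
$$
Each is non-increasing and right-continuous in $y$, the last two being constant. By Assumption 3, their means are
$$
q_{gt}(y):=1-\pi_tp_gF_{gt}(y)\ge1-p_g,\qquad\pi_t,\qquad p_g.
$$
Assumption 4 bounds these means away from zero, so Lemma 1 applies.

Now $F_{gt}=(1-q_{gt})/(\pi_tp_g)$ and $\widehat F_{gt}=(1-\hat q_{gt})/(\hat\pi_t\hat p_g)$. Let $\Lambda$ be the map between Euclidean spaces that forms these ratios and returns, for every element of $\mathcal I$, the ratio for cell $(g,t)$, the right-hand side of (1), and their difference. It depends on neither $y$ nor $N$. The vector of all estimators in (a)–(c) is $\Lambda(\hat q(y))$. By Theorem 1, the vector of their targets is $\Lambda(q(y))$.

**Smoothness.** The function $\Phi^{-1}$ has continuous derivative $1/\lambda$ on the open set $U:=\{u\in(0,1):\lambda(u)>0\}$. Hence $\Lambda$ is continuously differentiable on the open set $O$ where the denominators are positive and every ratio passed to $\Phi^{-1}$ lies in $U$.

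The compact set $K:=\overline{q(\mathcal Y)}$ is contained in $O$. Indeed, the denominators are positive constants on $K$. Any DF $F$ passed to $\Phi^{-1}$ satisfies
$$
0<F(\min\mathcal Y)\le F(y)\le F(\max\mathcal Y)<1,\qquad y\in\mathcal Y.
$$
The closure of $F(\mathcal Y)$ thus lies in $(0,1)$. By Assumption 5 and continuity, $\lambda\ge1/C$ on that closure, so it lies in $U$.

Choose $\delta>0$ such that the closed $\delta$-neighbourhood $K_\delta$ of $K$ is contained in $O$. The Jacobian $\dot\Lambda$ is bounded and uniformly continuous on the compact set $K_\delta$.

**Linearisation.** This step is the ordinary delta-method argument, carried out uniformly over $K$. Lemma 1 gives $\sup_y\|Z_N(y)\|=O_p(1)$, and so $\sup_y\|\hat q(y)-q(y)\|=o_p(1)$. With probability tending to one, the segment from $q(y)$ to $\hat q(y)$ therefore lies in $K_\delta$ for every $y\in\mathcal Y$. On this event all estimators are well defined, and
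$$
\begin{aligned}
\sqrt N\big(\Lambda(\hat q(y))-\Lambda(q(y))\big)
&=\Big[\int_0^1\dot\Lambda\big(q(y)+u(\hat q(y)-q(y))\big)\,du\Big]Z_N(y)\\
&=\dot\Lambda(q(y))\,Z_N(y)+o_p(1).
\end{aligned} \tag{S.3}
$$
The remainder is uniform in $y\in\mathcal Y$ because $\dot\Lambda$ is uniformly continuous on $K_\delta$.

The map $z\mapsto\big(\dot\Lambda(q(y))z(y)\big)_{y\in\mathcal Y}$ is linear and bounded in the supremum norm. By Lemma 1, the continuous mapping theorem, and Slutsky's lemma, the left-hand side of (S.3) converges weakly to the tight centred Gaussian process $\dot\Lambda(q)Z$. This proves (a), (b), and (c) jointly over $\mathcal I$.

**Covariance functions.** The limit has the covariance function of $\dot\Lambda(q(y))\big(a(W;y)-q(y)\big)$. The differential of the ratio $(1-q_{gt})/(\pi_tp_g)$ is
$$
-\frac{dq_{gt}}{\pi_tp_g}-F_{gt}\Big(\frac{d\pi_t}{\pi_t}+\frac{dp_g}{p_g}\Big),
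$$
and its value in the direction $a(W;y)-q(y)$ is $\psi_{gt}(W;y)$. Since $(\Phi^{-1})'=1/\lambda$, the chain rule applied to (1) gives $\Psi^{hs}_{gt}$. Subtracting gives $\Upsilon^{hs}_{gt}$. ∎
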